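# n + 1 Rollouts Are Necessary and Sufficient for Long-Horizon Control of Symmetric Linear Systems, Above a Sharp Input Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora et al. (2018) learn a near-optimal open-loop input for an unknown symmetric linear dynamical system from a number of rollouts that is polylogarithmic in the horizon $T$ and polynomial in the budget $L$ on the input norm. We ask how far this number can be reduced. We fix the number $n$ of input channels and let $T$ grow. The initial state has norm at most $T$, and exploration inputs are open-loop and obey the same budget as the final input.

If $L=T^a$ with $a^*<a\le 1/2$, where $a^*=0.3997\ldots$, the answer is exactly $n+1$. With $n+1$ rollouts, a polynomial-time method has excess cost $\tilde O(T^{-1/2})$. With $n$ rollouts, every algorithm has worst-case excess cost growing as a power of $T$. The threshold is sharp: if $a<a^*$ and $n$ is large, a constant fraction of the rollouts can be saved. It equals $1/(2\gamma)-1$, where $\gamma=\frac2\pi\max_{0\le y\le\pi/2}y\cos y$ measures how well decaying modes can imitate a growing one.

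## 1 Introduction

A rollout of length $T$ returns $T$ measurements. Spectral filtering (Hazan et al., 2017) describes a linear dynamical system (LDS) with a symmetric transition matrix by only $\mathrm{polylog}(T)$ parameters per input-output pair. Arora et al. (2018) used this description to control such systems without identifying them. Their algorithm runs each filter through each input channel many times.

Counting parameters suggests that far less should be needed. One long rollout has room to test every channel in turn. Indeed, we show that one rollout is enough when the spectral gap is at least $(\log^5T)/T$.

Without a gap, the count is misleading. A stable symmetric system can behave, over the whole horizon, like a single *unstable* mode. An unstable mode amplifies one weighted sum of the inputs, so a rollout reveals just one number. The learner then faces an unknown affine function of $n$ variables and pays one rollout per evaluation. Whether this obstruction affects the cost depends on how much growth can be imitated, and we compute that amount.

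### 1.1 Our results

Put

$$\gamma=\frac2\pi\max_{0\le y\le \pi/2}y\cos y=0.3572\ldots,\qquad a^*=\frac1{2\gamma}-1=0.3997\ldots.$$

Taking $y=\pi/4$ shows that $\gamma>1/3$, and hence $a^*<1/2$. So the range $a>a^*$ includes the basic case $L=\sqrt T$, where the only constraint is $\|x_t\|\le1$.

**Theorem 1.1 (Rollout complexity; informal).** *Fix $n$, the noise covariance, the norm bounds and the target accuracy. Let $L=T^a$ with $0\le a\le1/2$, and let $T$ be large. In the model of Section 2:*

- *If $a>a^*$, the least number of rollouts is $n+1$.*
- *If $a<a^*$, there is $K=K(a)$ such that $n+1-\lfloor n/K\rfloor$ rollouts suffice.*

| Result | Rollouts | Excess cost |
|---|---|---|
| Arora et al. (2018) | $\tilde O(n^2L^2/\varepsilon^2)$ | $\varepsilon$ |
| Theorem 2.3 (any algorithm) | at most $n$ | at least $(LT)^{2\gamma}/(T\log^8T)$ |
| Theorem 2.4(a) | $n+1$ | $\tilde O(T^{-1/2})$ |
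| Theorem 2.4(b), $5\le K\le n$ | $n+1-\lfloor n/K\rfloor$ | $\tilde O(E+E^2)$, with $E=(LT)^{\gamma+O(1/K)}/\sqrt T$ |
| Theorem 2.4(c), gap $(\log^5T)/T$ | $1$ | $\tilde O(T^{-1/2})$ |

Table 1: Rollouts and excess cost. The last three rows assume that the initial state has norm at most $T$. The first row does not.

When $L=\sqrt T$, removing one rollout raises the worst-case excess cost from $\tilde O(T^{-1/2})$ to at least $T^{0.071}$. The exponent $3\gamma-1=0.0716\ldots$ is optimal in the limit of large $n$.

### 1.2 Related work

**Spectral filtering.** The problem is that of Arora et al. (2018), who prove only an upper bound. Ran-Milo et al. (2026) bound from below the number of filters needed for online prediction. We know of no earlier lower bound on the number of rollouts in the present setting.

**One trajectory or many.** Partially observed systems can be learned from one trajectory, with guarantees that depend on stability, order or conditioning (Oymak & Ozay, 2019; Bakshi et al., 2023). The closest precedent for our question is Tu et al. (2022). For regression on $n$-dimensional covariates generated by an LDS, they show that the rate deteriorates when there are fewer than about $n$ trajectories. Their covariates are random and observed, and their error still tends to zero as $T$ grows. Our learner chooses its inputs, yet its error diverges.

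**Lower bounds for control.** Chen & Hazan (2021) and Tsiamis et al. (2022) prove lower bounds that are exponential in the state dimension. Lee et al. (2026) treat partially observed LQG control. These results concern feedback control. Our use of adaptively chosen orthogonal directions is a standard device, used for example by Chen & Hazan. The idea that a growing exponential can hide in a null direction is familiar from zero-dynamics attacks (Teixeira et al., 2015).

**Extrapolation.** Brown & Grabovsky (2024) show that completely monotone functions can be extrapolated from $[0,1]$ to $u>1$ with exponent $\frac2\pi\arcsin(1/u)$. The function $\exp(k\arccos(1/u))$ appears in their analysis, and we use the same harmonic measure. Our contribution is to turn it into a hidden unstable mode and into a matching experiment design.

## 2 Statement of main theorems

Fix $n,m\ge1$, $\rho\ge1$, $c>0$ and $\Sigma\succ0$. Throughout, $T$ is sufficiently large and $1\le L\le\sqrt T$. Constants in $O(\cdot)$ may depend on the fixed parameters. The symbols $\tilde O$ and $\lesssim$ also hide powers of $\log T$. We write $\|f\|_I$ for the Euclidean norm of a sequence on the integers in $I$.

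**Definition 2.1 (Admissible system).** *For $0\le t<T$, let*

$$h_{t+1}=Ah_t+Bx_t,\qquad y_t=Ch_t+Dx_t+\eta_t,$$

*where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, and the $\eta_t\sim\mathcal N(0,\Sigma)$ are independent. Inputs lie in*

$$\mathcal X=\Big\{x:\ \max_t\|x_t\|\le1,\ \sum_t\|x_t\|^2\le L^2\Big\}.$$

*For known $Q,R\succeq0$ and $\bar y_t=\mathbb Ey_t$, put*

$$J(x)=\frac1T\sum_t\big(\bar y_t^\top Q\bar y_t+x_t^\top Rx_t\big),\qquad J^*=\min_{\mathcal X}J.$$

*The system is admissible if $A$ is symmetric, of any dimension, and*

$$\|A\|_{\rm op}\le1,\qquad \|B\|_F,\|C\|_F,\|D\|_F,\|Q\|_{\rm op}\le\rho,\qquad \|h_0\|\le T,\qquad J^*\le c.$$

The expected average cost is $J(x)+\operatorname{Tr}(Q\Sigma)$.

**Definition 2.2 (Algorithm).** *A rollout resets the state to $h_0$, applies an input in $\mathcal X$ that is fixed before the rollout starts, and returns all outputs. An algorithm may randomize and may adapt between rollouts. It returns $\hat x\in\mathcal X$, and its excess cost is $J(\hat x)-J^*$.*

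**Theorem 2.3 (Lower bound).** *For every $\delta>0$ there is $T_0$ such that the following holds for all $T\ge T_0$ and $1\le L\le\sqrt T$. For every algorithm that uses at most $n$ rollouts, there is an admissible system on which, with probability at least $1-\delta$,*

$$J(\hat x)-J^*\ \ge\ \frac{(LT)^{2\gamma}}{T\log^8T}.$$

*The system has $0\preceq A\preceq I$, hidden dimension $O(\log^2T)$, $D=0$, $Q=I$ and $R=0$. The algorithm may be told $A$ and $C$.*

**Theorem 2.4 (Upper bounds).** *Algorithm 1 is nonadaptive and solves convex programs of size $\mathrm{poly}(T)$. On every admissible system, each of the following holds with probability at least $1-1/T$.*

*(a) With $n+1$ rollouts, the excess cost is $\tilde O(T^{-1/2})$.*

*(b) Let $5\le K\le n$. With $n+1-\lfloor n/K\rfloor$ rollouts, the excess cost is $\tilde O(E+E^2)$, where*

$$E=\frac{(LT)^{\gamma_K}}{\sqrt T},\qquad \gamma_K=\gamma\,\frac{K+2}{K-4}.$$

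*(c) If $\|A\|_{\rm op}\le1-(\log^5T)/T$ is known, one rollout gives excess cost $\tilde O(T^{-1/2})$.*

These theorems imply Theorem 1.1. If $a>a^*$, then $2\gamma(1+a)>1$, so the lower bound diverges. If $a<a^*$, choose $K$ with $\gamma_K(1+a)<1/2$.

They also determine the exponent for large $n$. For $a>a^*$ and $n\ge5$, take $K=n$. The best worst-case excess cost with $n$ rollouts then lies between $T^{2\gamma(1+a)-1-o(1)}$ and $T^{2\gamma_n(1+a)-1+o(1)}$, and $\gamma_n\to\gamma$.

Our hard systems satisfy the hypotheses of Arora et al. The upper bounds differ from theirs in three ways. They need the bound on $h_0$, they explore with inputs of norm up to $L$, and they use every output of each rollout.

We now describe the algorithm.

**Models.** By the spectral theorem, each output coordinate has mean $z+\sum_{i=1}^n g_i*x^i$, where $x^i$ is the $i$-th input channel and

$$z(t)=\int\alpha^t\,d\mu_0,\qquad g_i(0)=D_i,\qquad g_i(t)=\int\alpha^{t-1}d\mu_i\quad(t\ge1).\tag{1}$$

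The signed measures are supported in $[-1,1]$. Their total variations satisfy $\|\mu_0\|\le\rho T$ and $\|\mu_i\|\le\rho^2$, and $|D_i|\le\rho$. Call any tuple with these bounds a *model*. A *grid model* has its measures supported on $T^{-5}\mathbb Z$.

**The probe.** Let $p=\lceil20\log_2T\rceil$ and $U=L/(3\sqrt T)$. For each channel $i$ and each power of two $\tau\in[p^3,T/(4np)]$, reserve $\lfloor T/(4np\tau)\rfloor$ slots of length $4\tau$. Placed consecutively from time $0$, the slots fit in $[0,T)$. The probe $x^0$ equals $Ue_i$ at the even times in the second half of each slot for channel $i$. It is zero elsewhere.

**Steps.** Let $H(t)=1$ for even $t\ge0$ and $H(t)=0$ otherwise. For part (b), let $\Delta$ be the least even integer that is at least $3T/(K-1)$, and put

$$T'=T-\Delta,\qquad s=1+\gamma\frac T{T'}\log(LT),\qquad q=e^{s\Delta/T}.\tag{2}$$

> **Algorithm 1: Control from probes and steps**
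>
> 1. Run $x^0$. In case (c), go to step 4.
> 2. In case (b), form $\lfloor n/K\rfloor$ disjoint groups of $K$ channels. For each group $(i_1,\dots,i_K)$ and each $1\le j<K$, run
> $$x^0_t+U\big(q^{-1}H(t)\,e_{i_{j+1}}-H(t-\Delta)\,e_{i_j}\big).$$
> 3. For each ungrouped channel $i$, run $x^0_t+UH(t)e_i$.
> 4. Fit a grid model to each output coordinate by least squares. In case (c), use only grid points that satisfy the gap condition.
> 5. Return a minimizer over $\mathcal X$ of the cost predicted by the fit.

Every exploration input has $\|x_t\|\le3U$, so it lies in $\mathcal X$.

## 3 Proof of the lower bound

We use two lemmas, proved in Subsections 3.1 and 3.2. Put $S=\frac12LT\log T$. In this section, $s$ denotes the growth rate given by the first lemma.

**Lemma 3.1 (Imitating a growing mode).** *There is $s=\Theta(\log T)$ with $e^s=\Omega\big((LT)^\gamma\log^{-3\gamma}T\big)$, and there are $O(\log^2T)$ pairs $(\alpha_i,\xi_i)\in[0,1]\times\mathbb R$ with $\sum_i|\xi_i|\le S$, such that*

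$$\Big|\sum_i\xi_i\alpha_i^t-e^{st/T}\Big|\le2\qquad(0\le t<T).$$

**Lemma 3.2 (Finding a zero of an affine function).** *For every $n\ge1$ and $\delta>0$, there are $\kappa>0$ and a distribution $\nu$ on*

$$\{(\beta,v)\in\mathbb R\times\mathbb R^n:\ |\beta|\le\|v\|,\ \|(\beta,v)\|\le2\}$$

*with the following property. Draw $(\beta,v)\sim\nu$ and let $\ell(w)=\beta+\langle v,w\rangle$. Suppose an algorithm evaluates $\ell$ exactly at $n$ adaptively chosen points of the unit ball, and returns $\hat w$ in that ball. Then $|\ell(\hat w)|\ge\kappa$ with probability at least $1-\delta$.*

*Proof of Theorem 2.3.* Let $\zeta=e^{s/T}$. The set $\mathcal X$ is compact and convex, and it is preserved when one orthogonal map is applied to every $x_t$. Its image under $x\mapsto\sum_r\zeta^{-r-1}x_r$ is therefore a ball, of some radius $\varrho$. Cauchy–Schwarz gives $\varrho\le L\sqrt T$, and a constant input gives $\varrho=\Omega(L\sqrt T/s)$. Put

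$$w(x)=\varrho^{-1}\sum_r\zeta^{-r-1}x_r,$$

so that $w(\mathcal X)$ is the unit ball.

Draw $(\beta,v)$ from Lemma 3.2, applied with $\delta/2$. Let $A=\operatorname{diag}(\alpha_i)$ and $b_i=\frac12\sqrt{|\xi_i|/S}$. Let the first row of $C$ have entries $\operatorname{sgn}(\xi_i)\sqrt{|\xi_i|/S}$, and let its other rows vanish. Set

$$B=bv^\top,\qquad h_0=\varrho\beta b,\qquad D=0,\qquad Q=I,\qquad R=0.$$

Then $\|B\|_F,\|C\|_F\le1$ and $\|h_0\|\le T$.

Write $\psi(t)=\sum_i\xi_i\alpha_i^t$. The first coordinate of the mean output is

$$\frac1{2S}\Big(\varrho\beta\,\psi(t)+\sum_{r<t}\psi(t-1-r)\langle v,x_r\rangle\Big)=\frac{\varrho\zeta^t}{2S}\,\ell(w(x))+\mathrm{err}_t.\tag{3}$$

To obtain the right side, replace $\psi(j)$ by $\zeta^j$ and add the terms with $r\ge t$, whose weights $\zeta^{t-1-r}$ are at most $1$. Since $\sum_r\|x_r\|\le L\sqrt T$, we have $|\mathrm{err}_t|\le8L\sqrt T/(2S)$. Hence, for every input in $\mathcal X$,

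$$\|\mathrm{err}\|_{[0,T)}\le8/\log T.\tag{4}$$

The function $\ell$ has a zero in the unit ball. So $J^*\le64/(T\log^2T)$, and the system is admissible.

Now replace the system by an ideal oracle that omits $\mathrm{err}$. By (4) and the chain rule, the Kullback–Leibler divergence between the two transcripts is at most $32n\|\Sigma^{-1}\|_{\rm op}/\log^2T$. By Pinsker's inequality, their total variation distance is at most $\delta/2$ for large $T$.

A call to the ideal oracle can be simulated from the single number $\ell(w(x))$. Lemma 3.2 therefore shows that, on the true system, $|\ell(w(\hat x))|\ge\kappa$ with probability at least $1-\delta$. By averaging, this holds for some fixed $(\beta,v)$.

On that event, (3) and (4) give $\sqrt{J(\hat x)}\ge\kappa W-8/(\sqrt T\log T)$, where

$$W=\frac{\varrho}{2S\sqrt T}\Big(\sum_{t<T}\zeta^{2t}\Big)^{1/2}=\Omega\Big(\frac{e^s}{\sqrt T\log^{5/2}T}\Big).$$

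The excess cost is thus $\Omega\big(\kappa^2(LT)^{2\gamma}T^{-1}\log^{-5-6\gamma}T\big)$. Since $5+6\gamma<8$, the theorem follows. ∎

### 3.1 Imitating a growing mode

*Proof of Lemma 3.1.* Let $y_0$ maximize $y\cos y$ on $[0,\pi/2]$, and put $u_0=1/\cos y_0$. Then $y_0>\pi/4$ and $\pi u_0/(2y_0)=1/\gamma$. For $s\ge2$ and a large absolute constant $C_0$, define

$$k=\frac{su_0+\log(C_0s)}{y_0},\qquad F(u)=\frac{u}{(1+u)^2}\cosh\big(k\arccos(1/u)\big).$$

*Step 1: $F$ is a mixture of decaying exponentials.* The cosine maps the strip $|\operatorname{Re}\vartheta|<\pi/2$ onto the right half-plane, identifying only $\vartheta$ and $-\vartheta$. Since $\cosh(k\vartheta)$ is even, $F$ is analytic for $\operatorname{Re}u>0$. On the strip,

$$|\cosh k\vartheta|\le e^{k\pi/2},\qquad|\sinh k\vartheta|\le\min(1,k|\vartheta|)\,e^{k\pi/2},\qquad|\cot\vartheta|\le1+\frac{\pi}{2|\vartheta|}.$$

With $\cos\vartheta=1/u$, we have $u\frac{d}{du}\cosh k\vartheta=k\sinh(k\vartheta)\cot\vartheta$. It follows that

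$$|F(u)|+|F'(u)|=O\big(k^2e^{k\pi/2}\big)/|1+u|.$$

Apply the Paley–Wiener theorem to $F$ and $F'$. It gives a real function $\phi$ with $F(u)=\int_0^\infty e^{-\lambda u}\phi(\lambda)\,d\lambda$ and $\|(1+\lambda)\phi\|_2=O(k^2e^{k\pi/2})$. By Cauchy–Schwarz and the choice of $k$,

$$\|\phi\|_1\le C_1s^4e^{s/\gamma}$$

for an absolute constant $C_1$. Choose $s$ so that the right side equals $S$. This gives the stated size of $s$.

*Step 2: an average of $F$ is almost an exponential.* For $0<u\le1$ the angle $\arccos(1/u)$ is imaginary, so $|F(u)|\le1$. For $u>1$ we have $F(u)>0$. Integrating only over $[u_0,u_0+1/s]$ gives

$$I:=\int_1^\infty e^{-su}F(u)\,du=\Omega\big(s^{-1}e^{ky_0-su_0}\big)=\Omega(C_0).$$

So $I\ge1$ when $C_0$ is large. For $0\le r\le1$,

$$\int_0^\infty e^{-\lambda r}\frac{\phi(\lambda)}{\lambda+s}\,d\lambda=\int_r^\infty e^{-s(u-r)}F(u)\,du=Ie^{sr}+\int_r^1e^{-s(u-r)}F(u)\,du.$$

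The last integral is at most $1$ in absolute value. Divide by $I$ and substitute $\alpha=e^{-\lambda/T}$. We obtain a signed measure $\mu$ on $[0,1]$ with $\|\mu\|\le S$ and

$$\Big|\int\alpha^t\,d\mu-e^{st/T}\Big|\le1\qquad(0\le t<T).$$

*Step 3: few modes suffice.* Project the vectors $(\alpha^t)_{t<T}$ onto the subspace $V$ of Lemma A.1. By Carathéodory's theorem, some measure with at most $\dim V+1$ atoms and total variation at most $S$ has the same projected integral as $\mu$. Replacing $\mu$ by it changes each moment by at most $2ST^{-10}\le1$. ∎

### 3.2 Finding a zero of an affine function

*Proof of Lemma 3.2.* We may assume that the algorithm is deterministic. Write $\theta=(\beta,v)$, so that $\ell(w)=\langle\theta,(1,w)\rangle$.

By Gram–Schmidt, we may suppose that the algorithm reads $\langle\theta,q_1\rangle,\dots,\langle\theta,q_n\rangle$. Here $q_1,\dots,q_{n+1}$ are orthonormal, $q_{j+1}$ depends only on the first $j$ readings, and $q_1$ is proportional to $(1,w_1)$ for the first query $w_1$. A redundant query is replaced by any new direction.

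Suppose first that $n\ge2$. Define

$$\theta^\circ=(-\beta,v),\qquad\Gamma(\theta,\theta')=\langle\theta^\circ,\theta'\rangle,\qquad\Gamma(\theta)=\Gamma(\theta,\theta)=\|v\|^2-\beta^2.$$

Let $\mathbb P$ be the standard Gaussian measure. Under $\mathbb P$, given the first $j$ readings, the component of $\theta$ orthogonal to $q_1,\dots,q_j$ is standard Gaussian. Let $\nu$ be $\mathbb P$ conditioned on

$$\mathcal A=\{1\le\|\theta\|\le2,\ 0\le\Gamma(\theta)\le\tau\},$$

where $\tau\le1/2$ is chosen below. Integrating first in $\beta$ shows that $\mathbb P(\mathcal A)\ge c_n\tau$ for some $c_n>0$. All constants chosen before $\tau$ depend only on $n$ and $\delta$.

*The first reading is not small.* On $\mathcal A$ we have $1/2\le|\beta|\le\|v\|\le2$. If $\|w_1\|\le1/8$, then $|\ell(w_1)|\ge1/4$. Otherwise, condition on $\beta$ and $\|v\|$. Then $\ell(w_1)=\beta+rZ$, where $r\ge1/16$ and $Z$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^n$. The law of $Z$ has no atoms. So there is $\lambda>0$ with

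$$\nu\big(|\langle\theta,q_1\rangle|<\lambda\big)\le\delta/3.$$

The form $\Gamma$ cannot vanish on a two-dimensional subspace, because such a subspace contains a nonzero vector with $\beta=0$. By compactness, there is $\chi\in(0,1)$ such that

$$\max\{|\Gamma(\theta)|,\ |\Gamma(\theta,e)|,\ |\Gamma(e)|\}>\chi\tag{5}$$

whenever $\|\theta\|\le2$, the vectors $q$ and $e$ are orthonormal, and $|\langle\theta,q\rangle|\ge\lambda$. We require $\tau\le\chi$.

*The readings do not capture $\theta^\circ$.* Let $G_j$ be the distance from $\theta^\circ$ to the span of $q_1,\dots,q_j$. On $\mathcal A$ we have $G_0\ge\lambda_0:=1$. For $0\le j<n$ and $\lambda_{j+1}\le\chi\lambda_j/4$, consider the event

$$\mathcal B_j=\mathcal A\cap\{|\langle\theta,q_1\rangle|\ge\lambda,\ G_j\ge\lambda_j,\ G_{j+1}<\lambda_{j+1}\}.$$

Condition on the first $j$ readings, and choose a unit vector $e$ orthogonal to $q_1,\dots,q_{j+1}$. Condition also on the component of $\theta$ orthogonal to both $q_{j+1}$ and $e$. On the remaining plane, the map $\theta\mapsto(\Gamma(\theta),\Gamma(\theta,e))$ has Jacobian

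$$2\big[\Gamma(\theta,q_{j+1})\,\Gamma(e)-\Gamma(\theta,e)\,\Gamma(q_{j+1},e)\big].$$

On $\mathcal B_j$ we have $|\Gamma(\theta,q_{j+1})|\ge\lambda_j/2$ and $|\Gamma(\theta,e)|<\lambda_{j+1}$. Then (5) gives $|\Gamma(e)|>\chi$. So the Jacobian has absolute value at least $\chi\lambda_j/2$.

One coordinate of the map is quadratic and the other is affine, so the map is at most two-to-one where its Jacobian is nonzero. The image of $\mathcal B_j$ lies in a rectangle of area $2\tau\lambda_{j+1}$. The Gaussian density is at most $1$, so the change-of-variables formula gives

$$\nu(\mathcal B_j)\le\frac{8\lambda_{j+1}}{c_n\chi\lambda_j}.$$

Choose $\lambda_1,\dots,\lambda_n$ in turn so that each bound is at most $\delta/(3n)$. With probability at least $1-2\delta/3$, we then have

$$|\langle\theta^\circ,q_{n+1}\rangle|=G_n\ge\lambda_n.\tag{6}$$

*The answer depends on the unread coordinate.* Fix $\tau=\min(\chi,\lambda_n^2/20)$. Suppose that (6) holds and that $|\ell(\hat w)|\le\kappa\le\tau$. Then

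$$\|\theta^\circ+\beta(1,\hat w)\|^2=\|v+\beta\hat w\|^2\le\Gamma(\theta)+2\beta\ell(\hat w)\le5\tau\le\lambda_n^2/4.$$

Hence $|\langle(1,\hat w),q_{n+1}\rangle|\ge\lambda_n/4$. Given the $n$ readings, both $\hat w$ and $q_{n+1}$ are fixed. So $|\ell(\hat w)|\le\kappa$ confines $\langle\theta,q_{n+1}\rangle$ to a fixed interval of length $8\kappa/\lambda_n$. This event has $\nu$-probability at most $8\kappa/(c_n\tau\lambda_n)$, which is at most $\delta/3$ for small $\kappa$.

*The case $n=1$.* Let $\nu$ be uniform on $\{|\beta|\le|v|\le1\}$. Write $(1,\hat w)=b_1q_1+b_2q_2$, so that $b_1^2+b_2^2\ge1$. Except with probability $O(\kappa^{1/3})$, the reading has absolute value at least $\kappa^{1/3}$. If also $|b_2|\le\sqrt\kappa$, then $|\ell(\hat w)|\ge\kappa^{1/3}/2-2\sqrt\kappa>\kappa$ for small $\kappa$. If $|b_2|>\sqrt\kappa$, then $|\ell(\hat w)|\le\kappa$ confines $\langle\theta,q_2\rangle$ to an interval of length $2\sqrt\kappa$ determined by the reading. This has probability $O(\sqrt\kappa)$. ∎

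## 4 Proof of the upper bounds

Fix an output coordinate. From now on, $z$ and $g_i$ describe the *difference* between the fitted and true models. They have the form (1) with the bounds doubled, and we call this difference the error model. Define its step responses by $f_i=g_i*H$, with $f_i(t)=0$ for $t<0$. Then $g_i(t)=f_i(t)-f_i(t-2)$.

**Lemma 4.1 (Fitting).** *With probability at least $1-1/(mT)$, the response of the error model to each exploration input has norm $O(\log T)$ on $[0,T)$.*

The next two lemmas hold deterministically on this event.

**Lemma 4.2 (Short time scales).** *Let $T_1=T/(8np^3)$. For every channel $i$ and every $1\le u\le T_1$, we have $\|f_i\|_{[0,u]}\lesssim\sqrt u/L$.*

**Lemma 4.3 (Sharing rollouts).** *For every grouped channel $i$, we have $\|f_i\|_{[0,T)}\lesssim(LT)^{\gamma_K}\sqrt T/L$.*

*Proof of Theorem 2.4.* Put $\Lambda=1$ in case (a) and $\Lambda=(LT)^{\gamma_K}$ in case (b). For an ungrouped channel, subtract the error model's response to $x^0$ from its response in step 3. This gives $U\|f_i\|_{[0,T)}\lesssim1$. Together with Lemmas 4.2 and 4.3, and since $T/T_1\lesssim1$, we obtain

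$$\|f_i\|_{[0,u)}\lesssim\Lambda\sqrt u/L\qquad(1\le i\le n,\ 1\le u\le T).\tag{7}$$

For $p^3\le\tau\le T/2$, apply Lemmas A.2 and A.3 on each parity class. They give $|g_i(t)|\lesssim\Lambda/(L\tau)$ for $t\in[\tau+2,2\tau+2]$. Sum over $\tau=T/2,T/4,\dots$, and bound the first $O(p^3)$ terms directly by (7). The result is

$$\sum_{t<T}|g_i(t)|\lesssim\Lambda/L.\tag{8}$$

In case (c), the same argument with $T_1$ in place of $T$ bounds the sum over $t<T_1$ by $\tilde O(1/L)$. The gap makes every later term $e^{-\Omega(\log^2T)}$. So (8) holds with $\Lambda=1$.

By Young's inequality, $\|\sum_ig_i*x^i\|_{[0,T)}\lesssim\Lambda$ for every $x\in\mathcal X$. Applying this to $x^0$ and using Lemma 4.1 gives $\|z\|_{[0,T)}\lesssim\Lambda$.

Take a union bound over the output coordinates. The fitted mean output is then within $\tilde O(\Lambda)$ of the true one, uniformly on $\mathcal X$. By the triangle inequality, the square roots of the fitted and true costs differ by $\tilde O(\Lambda/\sqrt T)$. Hence

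$$\sqrt{J(\hat x)}\le\sqrt{J^*}+\tilde O(\Lambda/\sqrt T).$$

Squaring and using $J^*\le c$ completes the proof. ∎

### 4.1 Fitting and short time scales

*Proof of Lemma 4.1.* Stack the observations from all rollouts as $Y_0+\eta$, where $Y_0$ is the true mean. By Lemma A.1 and linearity, there is a fixed subspace $V'$ of dimension $O(\log^2T)$ that lies within $O(T^{-8})$ of the stacked response of every model. Rounding each eigenvalue toward zero gives a feasible grid model whose response is within $O(T^{-2})$ of $Y_0$.

Let $P$ be the orthogonal projection onto $V'$. With the stated probability, Gaussian concentration gives $\|\eta\|\le T$ and $\|P\eta\|=O(\log T)$. Let $Z$ be the stacked response of the error model. Optimality of the fit gives

$$\|Z\|^2\le2\langle\eta,Z\rangle+O(1)\le2\|P\eta\|\,\|Z\|+O(1).\qquad∎$$

*Proof of Lemma 4.2.* Consider a slot for channel $i$ with length $4\tau$ and starting time $t_0$. At time $t_0+u$, for $0<u<4\tau$, the error model's response to $x^0$ is

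$$w(u)+Uf_i(u-2\tau).$$

Here $w(u)$ is the sum of $z(t_0+u)$ and at most $T$ terms $\pm Uf_j(u+t')$ with $0\le t'\le T$, which come from earlier slots. By Lemma A.2, $w$ satisfies the hypothesis of Lemma A.3 on each parity class.

Let $N$ be the norm of the response on this slot. The response equals $w$ on $[\tau,2\tau)$. So Lemma A.3 gives $|w(u)|\lesssim N/\sqrt\tau+T^{-10}$ on $[2\tau,2\tau+\tau/p^2]$. Therefore

$$U\|f_i\|_{[0,\tau/p^2]}\lesssim N+T^{-9}.$$

There are $\Omega(T/(p\tau))$ such slots. By Lemma 4.1, one of them has $N\lesssim\sqrt{\tau/T}$. Thus $\|f_i\|_{[0,\tau/p^2]}\lesssim\sqrt\tau/L$. Given $u\le T_1$, take $\tau$ to be the least power of two that is at least $p^2\max(u,p)$. ∎

### 4.2 Sharing rollouts

The $K-1$ rollouts of a group force each error response to be close to a delayed and amplified copy of the previous one. Analyticity extends this relation past the horizon. After $K-1$ delays, the response would have to start later than time $3T$, and a nonzero response of moderate growth cannot do that unless it is small.

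*Proof of Lemma 4.3.* Number the channels in the group $1,\dots,K$, and use the parameters in (2). For all $t\ge0$, put

$$r_j(t)=q^{-1}f_{j+1}(t)-f_j(t-\Delta).$$

Subtracting the response to $x^0$ gives $\|r_j\|_{[0,T)}\lesssim\sqrt T/L$.

*Step 1: extending the residuals.* Fix a parity. By Lemma A.2, the sequence $u\mapsto r_j(u+\Delta)$ extends to an analytic function $F$ on $\operatorname{Re}u>0$, with $|F(u)|=O(T+|u|)$. Put

$$\tilde F(u)=\frac{u^2T}{(u+T)^3}F(u).$$

Then $|\tilde F|=O(T)$ on the half-plane. For $0<u\le2p^3$, the prefactor gives $|\tilde F(u)|\lesssim1/T$. For $2p^3\le u\le T'$, Lemma A.3 with $\tau=u/2$ gives $|F(u)|\lesssim\sqrt{T/u}/L$. So $|\tilde F|\lesssim1/L$ on all of $(0,T']$.

In the half-plane slit along $(0,T']$, the harmonic measure of the imaginary axis is $\frac2\pi\operatorname{Re}\arccos(T'/u)$. The two-constants theorem (Ransford, 1995) bounds $\log|\tilde F|$ by the average of its boundary bounds, weighted by harmonic measure. For real $u\ge T'$, it gives

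$$|\tilde F(u)|\lesssim\frac1L(LT)^{\frac2\pi\arccos(T'/u)}\le\frac1L(LT)^{\gamma u/T'}=\frac1Le^{(s-1)u/T}.$$

The middle inequality is the definition of $\gamma$, with $\cos y=T'/u$. Since $T'=\Omega(T)$, we get $|F(u)|\lesssim(u/T)\,e^{(s-1)u/T}/L$ for $u\ge T'$.

Define the weighted norm

$$\|f\|_*^2=\frac1T\sum_{t\ge0}e^{-2st/T}f(t)^2.$$

The bounds for $t<T$ and for $t\ge T$ together give $\|r_j\|_*\lesssim1/L$.

*Step 2: following the chain.* The map $(\mathcal Sf)(t)=qf(t-\Delta)$ is an isometry for $\|\cdot\|_*$, and $f_{j+1}=\mathcal Sf_j+qr_j$. Hence

$$\|f_K-\mathcal S^{K-j}f_j\|_*\lesssim q/L\qquad(1\le j\le K).\tag{9}$$

The sequence $\mathcal S^{K-1}f_1$ vanishes before time $3T$. So (9) bounds the part of $f_K$ on $[0,3T)$ by $\tilde O(q/L)$.

Lemma A.2 gives $|f_K(t)|=O(1+t)$, so the rest of $f_K$ has weighted norm $O(Te^{-3s})$. This is $O(1/L)$, because $e^{3s}\ge(LT)^{3\gamma}\ge LT$. Thus $\|f_K\|_*\lesssim q/L$, and (9) gives the same bound for every $f_j$. Finally,

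$$\|f_j\|_{[0,T)}\le e^s\sqrt T\,\|f_j\|_*\lesssim qe^s\sqrt T/L,$$

and

$$qe^s=O\big((LT)^{\gamma(T+\Delta)/(T-\Delta)}\big)=O\big((LT)^{\gamma_K}\big).\qquad∎$$

## 5 Conclusion

For long horizons, initial states of norm at most $T$, and budgets $L=T^a$ with $a>a^*$, the rollout bound of Arora et al. can be reduced to $n+1$ and no further. Symmetry lets one rollout average away the noise, but it does not let one rollout serve several channels. Below $a^*$, partial sharing becomes possible when there are many channels.

These statements are asymptotic, and the divergence in the lower bound appears only at very large $T$. We have not determined the exact count for $a\le a^*$, or the effect of allowing feedback within a rollout.

## A Local polynomial approximation

Recall that $p=\lceil20\log_2T\rceil$. Suppose a function is analytic and bounded by $M$ in the open disc with center $2\tau$ and radius $2\tau$. By Cauchy's estimates, it is within $M2^{-p}$ of its degree-$p$ Taylor polynomial on $[\tau,3\tau]$.

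The first lemma is a piecewise polynomial version of the structural fact behind spectral filtering.

**Lemma A.1.** *There is a subspace $V\subset\mathbb R^T$ of dimension $O(\log^2T)$ that lies within distance $T^{-10}$ of $(\alpha^t)_{0\le t<T}$ for every $\alpha\in[-1,1]$.*

*Proof.* Let $V$ consist of the sequences that are arbitrary at $t=0$ and are polynomials of degree at most $p$ on each parity class of each interval $[2^i,2^{i+1})$. On such a class, $\alpha^t=\pm|\alpha|^t$. The function $|\alpha|^u$ is analytic and bounded by $1$ for $\operatorname{Re}u>0$. So each entry is approximated within $T^{-20}$. ∎

**Lemma A.2.** *On the positive integers of either parity, $f_i$ and $z$ agree with functions that are analytic for $\operatorname{Re}u>0$ and real for $u>0$. These functions are bounded by $O(1+|u|)$ and $O(T)$, respectively.*

*Proof.* For $z$, replace $\alpha^t$ by $\pm|\alpha|^u$. Summing the geometric series gives

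$$f_i(t)=D_i+\int\alpha\,\frac{1-|\alpha|^t}{1-\alpha^2}\,d\mu_i\quad(t\text{ even}),\qquad f_i(t)=\int\frac{1-|\alpha|^{t+1}}{1-\alpha^2}\,d\mu_i\quad(t\text{ odd}),$$

with limiting values at $|\alpha|=1$. For $\operatorname{Re}u>0$, we have $\big|1-|\alpha|^u\big|\le\min\big(2,\,|u|\log(1/|\alpha|)\big)$. Hence both integrands extend analytically and are $O(1+|u|)$, uniformly in $\alpha$. ∎

**Lemma A.3.** *Let $F$ be analytic for $\operatorname{Re}u>0$ and real for $u>0$, with $|F(u)|\le T^3(1+|u|)$. Let $p^3\le\tau\le T$, and let $I$ be the set of integers of one parity in $[\tau,2\tau)$. Put $M=\tau^{-1/2}\|F\|_I+T^{-10}$. Then*

$$|F(u)|\lesssim M\quad(\tau\le u\le2\tau+\tau/p^2),\qquad|F(u+2)-F(u)|\lesssim M/\tau\quad(\tau\le u\le2\tau).$$

*Proof.* The degree-$p$ Taylor polynomial $P$ at $2\tau$ is within $O(T^{-16})$ of $F$ on $[\tau,3\tau]$. Let $P_*=\max_{[\tau,2\tau]}|P|$.

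Markov's inequality for polynomials gives $|P'|\le2p^2P_*/\tau$ on $[\tau,2\tau]$. So $|P|\ge P_*/2$ on a subinterval of length $\tau/(4p^2)$, which contains $\Omega(\tau/p^2)$ points of $I$. Hence $P_*=O(pM)$.

By the extremal property of Chebyshev polynomials, on $[\tau,2\tau+\tau/p^2]$ we have

$$|P|\le\cosh\big(p\operatorname{arcosh}(1+2/p^2)\big)P_*=O(P_*).$$

This proves the first bound. Markov's inequality on this longer interval gives $|P'|=O(p^3M/\tau)$, which proves the second. ∎
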